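\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\VarF}{\operatorname{Var_{Fro}}}
\newcommand{\NSR}{\mathrm{NSR}}
\newcommand{\hG}{\widehat G}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\bS}{\overline\Sigma}
\newcommand{\bM}{\overline M}

\title{A Short Proof of the Exact Noise-to-Signal Ratio\\ of the REINFORCE Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reliability of a policy-gradient step depends on its \emph{noise-to-signal ratio} (NSR), the variance of the gradient estimate divided by the squared norm of its mean. Han and Yang determined this ratio exactly for REINFORCE on finite-horizon linear--quadratic systems, by evaluating ten families of Gaussian moments indexed by pairs of times. We give a short proof under the same hypotheses. Each coordinate of the estimator is a product of two quadratic forms in one standard Gaussian vector. Diagonalizing a linear combination of the two forms gives its second moment from the first four moments of a scalar $\chi^2$ variable. The outcome is one four-term formula, valid for every horizon and for both the gain and the exploration parameters. The mean gradients follow from a telescoping sum. We also recover Han and Yang's expressions term by term, cover their polynomial systems, and show that in the linear case the variance lies between $1$ and $37$ times the product of the squared objective and the trace of the Fisher information.
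\end{abstract}

\section{Introduction}\label{sec:intro}

Policy-gradient methods improve a controller using only sampled trajectories. Their basic estimator, REINFORCE \citep{williams}, is unbiased but noisy, and linear systems with quadratic costs are a standard setting in which to measure that noise. \citet{preiss} bounded it for stable closed loops. \citet{han} computed it exactly for every finite horizon, and used the result to explain why training can deteriorate as the policy becomes deterministic.

Their central result is the exact evaluation of the mean and second moment of the estimator for linear systems \citep[Theorem~6, with the one-step case in Theorem~3]{han}. Its proof expands the squared norm of the estimator over pairs of times and separates the initial state from the exploration noise. The ten resulting families of terms are evaluated with Isserlis' theorem, and the mean is found with a Lagrangian. We know of no other proof.

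Here we sum over \emph{parameters} instead of pairs of times, and keep all the randomness in one vector. Each summand then involves only two matrices, and its evaluation reduces to a calculation in one dimension.

\textbf{Setting and estimator.}
Fix a horizon $T\ge1$ and a discount $\gamma>0$. A policy $\pi_\theta$ produces states $s_t\in\R^n$, actions $a_t\in\R^m$, and the return $R:=\sum_{t=0}^{T-1}\gamma^t r(s_{t+1},a_t)$. The objective is $J(\theta):=\E[R]$. The REINFORCE estimator and its classical unbiasedness identity are
\begin{equation}\label{eq:reinforce}
\hG:=R\sum_{t=0}^{T-1}\nabla_\theta\log\pi_\theta(a_t\mid s_t),
\qquad \E[\hG]=\nabla J(\theta).
\end{equation}
The sum multiplying $R$ is called the \emph{score}.

\textbf{Noise-to-signal ratio.}
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\sym(C):=(C+C^\top)/2$, and sums over time run from $0$ to $T-1$. Put $\VarF(\hG):=\E\|\hG\|^2-\|\E\hG\|^2$ and, when $\nabla J\neq0$, $\NSR:=\VarF(\hG)/\|\nabla J\|^2$.

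\textbf{Contributions.}
The exact characterization is due to Han and Yang, and the tools we use are classical. What we add is a shorter route and a more compact answer.
\begin{itemize}
\item (Theorem~\ref{thm:main}) \textbf{One formula for all horizons and parameters.} We obtain the exact moments for linear systems without Isserlis' theorem, conditioning on the initial state, parity cases, or Lagrange multipliers.
\item (Corollary~\ref{cor:bounds}) \textbf{Matching variance bounds.} The formula gives upper and lower bounds that differ by an absolute constant.
\item (Propositions~\ref{prop:terms} \&~\ref{prop:poly}) \textbf{The original statements.} We recover the individual terms in Han and Yang's Theorems~3 and~6, and their Proposition~10 on polynomial systems.
\end{itemize}

\textbf{Paper organization.}
Section~\ref{sec:linear} treats linear systems, Section~\ref{sec:poly} treats polynomial systems, and Section~\ref{sec:discussion} compares the two proofs. Appendix~\ref{app:related} gives the sources of the ideas. The proof of Theorem~\ref{thm:main} occupies Appendices~\ref{app:forms}--\ref{app:main}, and the other proofs follow it.

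\section{Linear Systems, Linear Feedback}\label{sec:linear}

We work with the linear--quadratic Gaussian (LQG) model of \citet{han}:
\[
s_{t+1}=As_t+Ba_t,\qquad a_t=Ks_t+\varepsilon_t,\qquad
r(s,a)=-s^\top Q_s s-a^\top Q_a a .
\]
Here $Q_s,Q_a\succeq0$, and $s_0\sim\mathcal N(0,\Sigma_0)$ and $\varepsilon_t\sim\mathcal N(0,\Sigma)$ are mutually independent, with $\Sigma=\diag(\sigma_1^2,\dots,\sigma_m^2)$ and $\sigma_i=e^{\ell_i}$. The parameter is $\theta=(K,\ell)$, and $\hG_K,\hG_\ell$ are the corresponding blocks of $\hG$. The covariance $\Sigma_0$ may be singular, and the closed-loop matrix $F:=A+BK$ may be unstable.

\textbf{Outline.} The exact formula and its consequences are in \S\ref{sec:exact}. The translation to Han and Yang's expansion is in \S\ref{sec:terms}.

\subsection{NSR of the REINFORCE Estimator at Any Horizon}\label{sec:exact}

Write $s_0=\Sigma_0^{1/2}\zeta$ and $\varepsilon_t=\Sigma^{1/2}\eta_t$, where
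\[
\xi:=(\zeta,\eta_0,\dots,\eta_{T-1})\sim\mathcal N(0,I_{n+mT}).
\]
For a symmetric matrix $C$, define the centered quadratic form
\[
X_C:=\xi^\top C\xi-\tr C .
\]
Let $\mathcal E_t$ be the coordinate selector with $\eta_t=\mathcal E_t\xi$. Then $s_t=\mathcal S_t\xi$ and $a_t=\mathcal A_t\xi$, where
\[
\mathcal S_0=[\,\Sigma_0^{1/2}\ \ 0\,],\qquad
\mathcal A_t=K\mathcal S_t+\Sigma^{1/2}\mathcal E_t,\qquad
\mathcal S_{t+1}=A\mathcal S_t+B\mathcal A_t .
\]
We need two lemmas. The first describes the estimator, and the second evaluates its moments.

\begin{lemma}[Return and score as quadratic forms]\label{lem:forms}
With $e_i$ denoting standard basis vectors, let
\begin{gather*}
M:=\sum_t\gamma^t\big(\mathcal S_{t+1}^\top Q_s\mathcal S_{t+1}+\mathcal A_t^\top Q_a\mathcal A_t\big)\succeq0,\\
H_{K_{ij}}:=\sigma_i^{-1}\sum_t\sym\big(\mathcal E_t^\top e_ie_j^\top\mathcal S_t\big),\qquad
H_{\ell_i}:=\sum_t\mathcal E_t^\top e_ie_i^\top\mathcal E_t .
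\end{gather*}
Then $R=-\xi^\top M\xi$, and the score of each scalar parameter $k\in\{K_{ij}\}\cup\{\ell_i\}$ is $X_{H_k}$.
\end{lemma}

\begin{lemma}[Moments by diagonalization]\label{lem:moments}
Let $\xi$ be a standard Gaussian vector of any dimension, let $H,C,M$ be symmetric, and put $\mu:=\tr M$. Then
\begin{equation}\label{eq:low}
\E[X_H]=0,\qquad \E[X_HX_M]=2\tr(HM),\qquad \E[X_HX_CX_M]=8\tr(HCM),
\end{equation}
and $\E\big[X_H^2(\xi^\top M\xi)^2\big]$ equals
\begin{equation}\label{eq:psi}
\Psi(H,M):=2\|H(\mu I+4M)\|^2+4\|H\|^2\|M\|^2+16\tr(HMHM)+8(\tr HM)^2 .
\end{equation}
\end{lemma}

\begin{theorem}[Exact moments for finite-horizon LQG]\label{thm:main}
For every $T\ge1$ and every $(K,\ell)$:

\textbf{(i) Second moments.} Each coordinate of the estimator has $\E[\hG_k]=-2\tr(H_kM)$ and $\E[\hG_k^2]=\Psi(H_k,M)$. Hence
\[
\E\|\hG_K\|^2=\sum_{i,j}\Psi(H_{K_{ij}},M),\qquad
\E\|\hG_\ell\|^2=\sum_i\Psi(H_{\ell_i},M),
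\]
and, whenever $\nabla J\ne0$,
\[
\NSR=\frac{\sum_k\Psi(H_k,M)}{4\sum_k(\tr H_kM)^2}-1 .
\]

\textbf{(ii) Mean gradients.} Define
\begin{align*}
P_0&=\Sigma_0,& P_{t+1}&=FP_tF^\top+B\Sigma B^\top,\\
\Lambda_T&=\gamma^{-1}Q_s,& \Lambda_t&=\gamma^{-1}Q_s+K^\top Q_aK+\gamma F^\top\Lambda_{t+1}F,\\
L_t&=Q_aK+\gamma B^\top\Lambda_{t+1}F,& N_t&=Q_a+\gamma B^\top\Lambda_{t+1}B .
\end{align*}
Then $P_t=\mathrm{Cov}(s_t)$, and
\[
\E[\hG_K]=\nabla_KJ=-2\sum_t\gamma^tL_tP_t,\qquad
\E[\hG_\ell]=\nabla_\ell J=-2\diag\Big(\Sigma\sum_t\gamma^tN_t\Big).
\]
\end{theorem}

Because $M\succeq0$, the four terms of \eqref{eq:psi} are nonnegative and can be estimated one at a time.

\begin{corollary}[Variance up to an absolute constant]\label{cor:bounds}
The trace of the Fisher information, that is, the expected squared norm of the score, is $\mathcal I=\tr(\Sigma^{-1})\sum_t\tr P_t+2mT$, and
\[
J^2\,\mathcal I\;\le\;\VarF(\hG)\;\le\;37\,J^2\,\mathcal I .
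\]
Neither constant can be improved.
\end{corollary}

\textbf{Analysis of NSR.}
Fix the system, $K$ and $T$, and take $\Sigma=\sigma^2I$ and $\Sigma_0=\sigma_0^2I$ with $\sigma\le\sigma_0$. Then $-J=c_0\sigma_0^2+c_1\sigma^2$ for constants $c_0,c_1\ge0$. Suppose that $c_0>0$, meaning that the noiseless controller incurs some cost. Since $\mathcal I=\Theta(\sigma_0^2/\sigma^2)$ and $\|\nabla J\|=O(\sigma_0^2)$, we get
\[
\VarF(\hG)=\Theta(\sigma_0^6/\sigma^2),\qquad \NSR=\Omega(\sigma_0^2/\sigma^2).
\]
The second estimate is tight wherever $\|\nabla J\|$ has order $\sigma_0^2$. Han and Yang derive these rates for $T=1$ and state an upper bound for longer horizons.

\textbf{Example.}
Take $n=m=T=1$, $A=B=Q_s=\Sigma=\Sigma_0=1$ and $K=Q_a=0$. Then $\hG_K=-\zeta\eta_0(\zeta+\eta_0)^2$, and direct expansion gives $\E[\hG_K^2]=15+6\cdot9+15=84$. Formula \eqref{eq:psi}, with
$H=\frac12\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and
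$M=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$, gives $52+8+16+8=84$.

\subsection{The Expansion over Pairs of Times}\label{sec:terms}

Theorem~\ref{thm:main} determines the NSR completely, and part (ii) is Han and Yang's Theorem~6(ii). Their Theorem~6(i) presents the second moments as a sum of ten terms for each pair of times. We do not need that form, but Lemma~\ref{lem:moments} yields it too.

Let $\be:=(\varepsilon_0,\dots,\varepsilon_{T-1})$ and $\bS:=I_T\otimes\Sigma$, and let $\Pi_t$ be the selector with $\varepsilon_t=\Pi_t\be$. Fix two times $t,p$. Sorting by degree in $\be$, write
\begin{align*}
-R&=x+2y+z,& x&=s_0^\top\bM_{ss}s_0,& y&=s_0^\top\bM_{se}\be,& z&=\be^\top\bM_{ee}\be,\\
s_t^\top s_p&=g+b+u,& g&=s_0^\top Gs_0,& b&=s_0^\top J_{tp}\be,& u&=\be^\top U\be,
\end{align*}
and put
\[
w:=\varepsilon_t^\top\Sigma^{-2}\varepsilon_p=\be^\top W\be,\qquad
v:=\sum_{i=1}^m(\eta_{t,i}^2-1)(\eta_{p,i}^2-1).
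\]
The matrices of the quadratic forms are taken symmetric. For a polynomial $f$ in $\be$, let $\Gamma_f:=\E[f\,\be\be^\top]$.

\begin{proposition}[Han and Yang's terms]\label{prop:terms}
\textbf{(i) Any horizon.} We have $\E\|\hG_K\|^2=\sum_{t,p}\sum_{i=1}^6E^K_{i,tp}$ and $\E\|\hG_\ell\|^2=\sum_{t,p}\sum_{i=1}^4E^\ell_{i,tp}$, where
\begin{align*}
E^K_{1,tp}&=\E[w]\,\E[gx^2]+\E[wu]\,\E[x^2],&
E^\ell_{1,tp}&=2m\,\mathbf 1_{\{t=p\}}\E[x^2],\\
E^K_{2,tp}&=\E[wz^2]\,\E[g]+\E[wuz^2],&
E^\ell_{2,tp}&=\E[vz^2],\\
E^K_{3,tp}&=2\E[wz]\,\E[gx]+2\E[wuz]\,\E[x],&
E^\ell_{3,tp}&=2\E[vz]\,\E[x],\\
E^K_{4,tp}&=4\E\big[s_0^\top\bM_{se}(g\Gamma_w+\Gamma_{wu})\bM_{se}^\top s_0\big],&
E^\ell_{4,tp}&=4\E\big[s_0^\top\bM_{se}\Gamma_v\bM_{se}^\top s_0\big],\\
E^K_{5,tp}&=4\E\big[x\,s_0^\top\bM_{se}\Gamma_wJ_{tp}^\top s_0\big],\\
E^K_{6,tp}&=4\E\big[s_0^\top\bM_{se}\Gamma_{wz}J_{tp}^\top s_0\big].
\end{align*}
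With $\alpha:=\tr(\bS W)$ and $\beta:=\tr(\bS U)$, the matrices are
\begin{equation}\label{eq:gamma}
\begin{aligned}
\Gamma_w&=\alpha\bS+2\bS W\bS,\qquad\qquad
\Gamma_v=\mathbf 1_{\{t=p\}}\big(2m\bS+8\Pi_t^\top\Sigma\Pi_t\big),\\
\Gamma_{wu}&=\big(\alpha\beta+2\tr(\bS W\bS U)\big)\bS+2\beta\bS W\bS+2\alpha\bS U\bS+8\sym(\bS W\bS U\bS),
\end{aligned}
\end{equation}
and $\Gamma_{wz}$ is $\Gamma_{wu}$ with $U$ replaced by $\bM_{ee}$ throughout, including in $\beta$.

\textbf{(ii) One step.} If $T=1$, then $\nabla_KJ=-2\bM_{se}^\top\Sigma_0$ and $\nabla_\ell J=-2\diag(\Sigma\bM_{ee})$. In (i) we have $g=\|s_0\|^2$, $b=u=0$ and, with $S:=\Sigma^{1/2}\bM_{ee}\Sigma^{1/2}$,
\begin{gather*}
\Gamma_w=\tr(\Sigma^{-1})\Sigma+2I,\qquad \Gamma_v=(2m+8)\Sigma,\qquad \E[vz]=(2m+8)\tr S,\\
\E[vz^2]=(2m+16)(\tr S)^2+(4m+32)\tr(S^2)+24\sum_iS_{ii}^2 .
\end{gather*}
\end{proposition}

\textbf{Matching the notation.}
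Han and Yang denote the expectation of a product of quadratic forms by $\mathrm{IS}(\cdots)$. The six terms above that contain no $\Gamma$ are theirs in this notation, once $v$ is multiplied out. Inserting \eqref{eq:gamma} into $E^K_{4,tp}$, $E^K_{5,tp}$, $E^K_{6,tp}$ and $E^\ell_{4,tp}$ gives their equations (45), (47), (49) and (65), summand by summand. In the last of these, their $\sum_i d_i^2V_{tp,i}$ is $\mathbf 1_{\{t=p\}}\bM_{se}\Pi_t^\top\Sigma\Pi_t\bM_{se}^\top$. Substituting (ii) into (i) gives the eight terms of their Theorem~3.

\section{Polynomial Systems, Polynomial Feedback}\label{sec:poly}

The other half of Han and Yang's characterization allows polynomial dynamics $s_{t+1}=P(s_t,a_t)$, a polynomial reward, and actions $a_t=\Phi(s_t)^\top\theta+\varepsilon_t$ with polynomial features $\Phi$. The parameters are $\theta$ and $\ell$, and the Gaussian inputs are as before. Their argument for this case is already short. We include it for completeness, with independence of the coordinates of $\xi$ taking the place of Isserlis' theorem.

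\begin{proposition}[Exact moments for polynomial systems]\label{prop:poly}
The states, the actions, $\hG_\theta$ and $\hG_\ell$ are polynomials in $(s_0,\be)$, hence in $\xi$. The expectations of $\hG_\theta$, $\hG_\ell$, $\|\hG_\theta\|^2$ and $\|\hG_\ell\|^2$ are obtained by expanding in monomials and replacing $\prod_i\xi_i^{\nu_i}$ by $\prod_i(\nu_i-1)!!$ if all $\nu_i$ are even, and by $0$ otherwise. Here $(-1)!!=1$.
\end{proposition}

\section{Discussion and Conclusions}\label{sec:discussion}

The exact NSR of REINFORCE on a linear--quadratic system follows from the spectral theorem, the central moments $2,8,60$ of a $\chi^2_1$ variable, and a telescoping sum.

\textbf{Where the saving comes from.}
Fixing a pair of times leaves a product of four quadratic forms with three different matrices, which the separation of $s_0$ from $\be$ then splits into blocks. Fixing a parameter leaves the square of a product of two forms, and this can be read off from the powers of the single form $X_{M+hH}$. The horizon, the dynamics and the type of parameter affect only the entries of $H$ and $M$. The gain, the log standard deviation, and the one-step case therefore need no separate calculations.

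\textbf{Scope.}
We have reproved the exact results of \citet{han}, namely their Theorems~3 and~6 and Proposition~10, with no added assumptions. Their escape theorem, their upper bounds (including those for general nonlinear systems), and their experiments are separate contributions that we do not revisit.

\appendix

\section{Related Work}\label{app:related}

\textbf{Variance of policy gradients.}
\citet{zhao} obtained variance bounds of order $\sigma^{-2}$ under boundedness assumptions. \citet{preiss} proved an upper bound on the second moment for stable linear systems and a lower bound for scalar ones, also working with standardized noise. The model studied here, and the step of stacking the trajectory so that the return becomes a quadratic form in the Gaussian inputs, are taken from \citet{han}.

\textbf{Gaussian quadratic forms.}
It is standard in statistics that the score of a centered Gaussian family is a centered quadratic form. Lemma~\ref{lem:moments} is a rearranged special case of the moment formulas of \citet{magnus}, and we claim no novelty for it. Extracting moments of products from moments of sums is the classical method of polarization, applied to quadratic forms by \citet{kan} and \citet{delmoral}. We prove the case we need directly.

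\textbf{Cost differences.}
The telescoping argument for Theorem~\ref{thm:main}(ii) is the performance-difference argument of \citet{kakade}, used in linear--quadratic control by \citet{fazel} and, over a finite horizon, by \citet{hambly}. \citet{teng} use a similar decomposition to compute the variance of the return itself.

\section{Proof of Lemma~\ref{lem:forms}}\label{app:forms}

\begin{proof}
Substituting $s_t=\mathcal S_t\xi$ and $a_t=\mathcal A_t\xi$ into $R$ gives $R=-\xi^\top M\xi$. Up to a constant,
$\log\pi(a\mid s)=-\sum_i\big(\tfrac12e^{-2\ell_i}(a-Ks)_i^2+\ell_i\big)$.
The scores of $K_{ij}$ and $\ell_i$ are therefore
\begin{equation}\label{eq:scores}
\sigma_i^{-1}\sum_t\eta_{t,i}\,s_{t,j}=\xi^\top H_{K_{ij}}\xi,
\qquad
\sum_t(\eta_{t,i}^2-1)=\xi^\top H_{\ell_i}\xi-T .
\end{equation}
Both have mean zero, because $\eta_t$ is standard Gaussian and independent of $s_t$. Since $\E[\xi^\top H\xi]=\tr H$, they equal $X_{H_{K_{ij}}}$ and $X_{H_{\ell_i}}$.
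\end{proof}

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

\begin{proof}
Let $D$ be symmetric with eigenvalues $\lambda_i$. In an orthonormal eigenbasis, $X_D=\sum_i\lambda_i(Z_i^2-1)$ with independent standard normals $Z_i$. The first four moments of $Z_i^2$ are $1,3,15,105$, so those of $Z_i^2-1$ are $0,2,8,60$. By independence, $\E[X_D]=0$ and
\begin{gather*}
\E[X_D^2]=2\tr D^2,\qquad \E[X_D^3]=8\tr D^3,\\
\E[X_D^4]=60\sum_i\lambda_i^4+3\cdot 2^2\sum_{i\ne j}\lambda_i^2\lambda_j^2=12(\tr D^2)^2+48\tr D^4 .
\end{gather*}
Take $D=M+hH+cC$, so that $X_D=X_M+hX_H+cX_C$. These are then polynomial identities in $(h,c)$. The coefficient of $h$ in the first and of $hc$ in the second give \eqref{eq:low}, since the trace of a product of three symmetric matrices does not depend on their order. The coefficient of $h^2$ in the third, at $c=0$, gives
\[
6\,\E[X_H^2X_M^2]=12\big(2\|H\|^2\|M\|^2+4(\tr HM)^2\big)+48\big(4\tr(H^2M^2)+2\tr(HMHM)\big).
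\]
As $\xi^\top M\xi=\mu+X_M$, it follows that
\begin{align*}
\E\big[X_H^2(\xi^\top M\xi)^2\big]
&=\mu^2\,\E[X_H^2]+2\mu\,\E[X_H^2X_M]+\E[X_H^2X_M^2]\\
&=2\mu^2\tr H^2+16\mu\tr(H^2M)+32\tr(H^2M^2)\\
&\qquad+4\|H\|^2\|M\|^2+16\tr(HMHM)+8(\tr HM)^2 .
\end{align*}
The first three terms add up to $2\|H(\mu I+4M)\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{(i) Second moments.} By Lemma~\ref{lem:forms}, $\hG_k=-X_{H_k}\,\xi^\top M\xi=-X_{H_k}(\tr M+X_M)$. Lemma~\ref{lem:moments} gives its mean and second moment. Summing over $k$ and using \eqref{eq:reinforce} gives the rest. The differentiation under the integral in \eqref{eq:reinforce} is valid even for singular $\Sigma_0$. Indeed, $(\zeta,a_0,\dots,a_{T-1})$ is a nondegenerate Gaussian vector whose density, a constant multiple of $e^{-\|\zeta\|^2/2}\prod_t\pi_\theta(a_t\mid s_t)$, is smooth in $\theta$, and $R$ is a polynomial in this vector that does not depend on $\theta$.

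\textbf{(ii) Mean gradients.} The recursion for $\mathrm{Cov}(s_t)$ follows from $s_{t+1}=Fs_t+B\varepsilon_t$. Put $V_T:=0$ and $V_t:=K^\top Q_aK+\gamma F^\top\Lambda_{t+1}F$ for $0\le t<T$, so that $\gamma\Lambda_{t+1}=Q_s+\gamma V_{t+1}$. For an \emph{arbitrary} action sequence, let $\delta_t:=a_t-Ks_t$. Then $s_{t+1}=Fs_t+B\delta_t$, and
\begin{align*}
-r(s_{t+1},a_t)+\gamma s_{t+1}^\top V_{t+1}s_{t+1}
&=a_t^\top Q_aa_t+\gamma s_{t+1}^\top\Lambda_{t+1}s_{t+1}\\
&=s_t^\top V_ts_t+2\delta_t^\top L_ts_t+\delta_t^\top N_t\delta_t .
\end{align*}
Multiply by $\gamma^t$ and sum. The terms in $V_t$ telescope, leaving
\begin{equation}\label{eq:telescope}
-R=s_0^\top V_0s_0+\sum_t\gamma^t\big(2\delta_t^\top L_ts_t+\delta_t^\top N_t\delta_t\big).
\end{equation}
Now draw the actions from the policy with gain $K+\Delta$ and covariance $\Sigma$, so that $\delta_t=\Delta s_t+\varepsilon_t$. The states are centered with covariance $P_t+O(\|\Delta\|)$, so taking expectations gives
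\[
-J(K+\Delta,\ell)=\tr(V_0\Sigma_0)+\sum_t\gamma^t\big(2\tr(\Delta^\top L_tP_t)+\tr(N_t\Sigma)\big)+O(\|\Delta\|^2).
\]
The term linear in $\Delta$ gives $\nabla_KJ$. At $\Delta=0$ the identity is exact for every $\ell$. Since $V_0$ and $N_t$ do not depend on $\ell$, and $\partial\Sigma/\partial\ell_i=2\sigma_i^2e_ie_i^\top$, differentiating it gives $\nabla_\ell J$.
\end{proof}

\section{Proof of Corollary~\ref{cor:bounds}}

\begin{proof}
In each sum in \eqref{eq:scores}, the $t$-th term has mean zero given $\zeta,\eta_0,\dots,\eta_{t-1}$, so the terms are orthogonal. The two scores thus have second moments $\sigma_i^{-2}\sum_t(P_t)_{jj}$ and $2T$. Summing gives the formula for $\mathcal I$, and \eqref{eq:low} shows that $\mathcal I=2\sum_k\|H_k\|^2$.

Let $\mu=\tr M=-J$ and $H=H_k$. By Theorem~\ref{thm:main},
\[
\Var(\hG_k)=2\|H(\mu I+4M)\|^2+4\|H\|^2\|M\|^2+16\|M^{1/2}HM^{1/2}\|^2+4(\tr HM)^2 .
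\]
Since $0\preceq M\preceq\mu I$ and $\|M\|\le\mu$, this lies between $2\mu^2\|H\|^2$ and $(50+4+16+4)\mu^2\|H\|^2$. Summing over $k$ proves the bounds.

For sharpness, take $T=1$, $\Sigma_0=0$, $Q_s=0$ and $Q_a=\Sigma=I_m$. Then $\hG_K=0$, $J^2\mathcal I=2m^3$, and $\Var(\hG_{\ell_i})=2(m+4)^2+4m+20$. The ratio $\VarF(\hG)/(J^2\mathcal I)$ equals $37$ at $m=1$ and tends to $1$ as $m\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop:terms}}

\begin{proof}
\textbf{(i) Any horizon.} By \eqref{eq:scores}, $\|\hG_K\|^2=\sum_{t,p}w(g+b+u)R^2$ and $\|\hG_\ell\|^2=\sum_{t,p}vR^2$. Terms odd in $\be$ have mean zero, and the even parts of the two summands are
\[
w(g+u)(x^2+z^2+2xz+4y^2)+4wbxy+4wbyz,\qquad v(x^2+z^2+2xz+4y^2).
\]
These are the ten terms, in order. Their stated forms follow from the independence of $s_0$ and $\be$, from $\E[v]=2m\mathbf 1_{\{t=p\}}$, and from
\[
y^2=s_0^\top\bM_{se}\,\be\be^\top\bM_{se}^\top s_0,\qquad
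yb=s_0^\top\bM_{se}\,\be\be^\top J_{tp}^\top s_0 .
\]
For \eqref{eq:gamma}, apply Lemma~\ref{lem:moments} to the standard Gaussian vector $\bar\eta:=\bS^{-1/2}\be$. It gives
\begin{equation}\label{eq:matrix}
\E[X_H\,\bar\eta\bar\eta^\top]=2H,\qquad
\E[X_HX_C\,\bar\eta\bar\eta^\top]=2\tr(HC)I+8\sym(HC).
\end{equation}
To check this, take the trace against any symmetric $D$ and use $\bar\eta^\top D\bar\eta=X_D+\tr D$ and \eqref{eq:low}. Now $w=\alpha+X_H$ and $u=\beta+X_C$ with $H=\bS^{1/2}W\bS^{1/2}$ and $C=\bS^{1/2}U\bS^{1/2}$. As $\Gamma_f=\bS^{1/2}\E[f\bar\eta\bar\eta^\top]\bS^{1/2}$, identity \eqref{eq:matrix} gives $\Gamma_w$ and $\Gamma_{wu}$, and likewise $\Gamma_{wz}$. The $i$-th summand of $v$ is $X_HX_C$, where $H$ and $C$ project onto the coordinates $\eta_{t,i}$ and $\eta_{p,i}$. Here $HC=\mathbf 1_{\{t=p\}}H$, and summing \eqref{eq:matrix} over $i$ gives $\Gamma_v$.

Lemma~\ref{lem:moments} also evaluates all the scalar expectations left in the statement. After centering, products of at most three forms are covered by \eqref{eq:low}. The only others have the form $\E[X_HX_Cz^2]$, and these follow from \eqref{eq:psi} because $4X_HX_C=X_{H+C}^2-X_{H-C}^2$.

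\textbf{(ii) One step.} For $T=1$, identity \eqref{eq:telescope} shows that $\bM_{se}^\top=L_0$ and $\bM_{ee}=N_0$, so the gradients follow from Theorem~\ref{thm:main}(ii). Here $t=p=0$, $W=\Sigma^{-2}$ and $\Pi_0=I$. Thus \eqref{eq:gamma} gives $\Gamma_w$ and $\Gamma_v$, and $\E[vz]=\tr(\bM_{ee}\Gamma_v)$. Finally, $z=\eta_0^\top S\eta_0$, so
\[
\E[vz^2]=\sum_i\Psi(e_ie_i^\top,S)=2\|(\tr S)I+4S\|^2+4m\|S\|^2+24\sum_iS_{ii}^2,
\]
and the first term equals $(2m+16)(\tr S)^2+32\tr(S^2)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:poly}}

\begin{proof}
Compositions of polynomials are polynomials, so induction on $t$ shows that $s_t$ and $a_t$ are polynomials in $(s_0,\be)$. The same then holds for $R$, for the scores $\sum_t\Phi(s_t)\Sigma^{-1}\varepsilon_t$ and $\sum_t(\varepsilon_{t,i}^2/\sigma_i^2-1)$, and for their products. The coordinates of $\xi$ are independent, so $\E\prod_i\xi_i^{\nu_i}=\prod_i\E[\xi_i^{\nu_i}]$. Each factor is $(\nu_i-1)!!$ for even $\nu_i$ and $0$ for odd $\nu_i$.
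\end{proof}

\end{document}
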